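# How Fritz John Multipliers Depend on the Value of a Set-Valued Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Fritz John conditions for maximizing a set-valued function subject to $G(x)\cap D\neq\emptyset$, the multipliers depend on a point $z\in G(x_0)\cap D$. For ordering cones with nonempty interior, all possible forms of this dependence are determined. If $G=G-D$, as when directed derivatives are used, one pair of multipliers serves any totally ordered set of points $z$, without concavity, continuity, or closedness. The possible forms are again determined when $D$ is the positive cone of a normed lattice. Two consequences are proved for $G=G-D$, $m$ objectives, and finitely many inequality constraints, $s$ of them binding. Off $m+s-1$ Lipschitz hypersurfaces, every $z$ has a neighborhood in its face served by one pair. Moreover, one pair serves a fraction of the points below $z$ that is bounded away from zero in terms of $m+s$ alone.

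**Key Words.** Optimality conditions, set-valued functions, tangent cones, common multipliers, Helly-type theorems.

## 1. Introduction

Corley (Ref. 1) proved that a weak maximal point $x_0$ of a set-valued problem admits a pair of Fritz John multipliers for each $z\in G(x_0)\cap D$. He pointed out that the pair depends on $z$, that concavity would remove the dependence, and that concavity is a severe assumption for necessary conditions. This paper asks how the pair can depend on $z$ when no such assumption is made.

In general, the only restriction is a form of upper semicontinuity. If $G=G-D$, there is a second restriction: the points of any chain share a pair (Section 3). Every problem can be brought to this form without changing its solutions, provided that the derivative is replaced by the directed derivative of Ref. 1. Section 4 proves the converses, for arbitrary cones with interior in the general case and for normed lattices when $G=G-D$.

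Chains are thin sets. Nevertheless, when the multipliers range over a set of finite dimension $r$, the chain property forces large sets of points to share a pair. Section 5 obtains neighborhoods off $r$ hypersurfaces, and this number is sharp. Section 6 obtains a fraction of a box bounded below independently of the dimension of the box. The best fraction is $1/2$ for $r=1$; for larger $r$ we give only bounds.

The question appears not to have been studied. Later multiplier rules, such as those of Götz and Jahn (Ref. 2) and Zheng and Ng (Ref. 3), treat one point of the graph at a time. Benko and Mehlitz (Ref. 4) compare stationarity conditions with and without an auxiliary variable such as $z$. Closest to this paper are the squeeze theorems of Lewis and Lucchetti (Ref. 5) and Borwein and Fitzpatrick (Ref. 6), by which ordered Lipschitz functions that agree at a point have a common generalized gradient there. The proof of Theorem 3.1 combines that idea with Clarke's penalization by a distance function (Ref. 7).

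## 2. Multipliers, Tangent Cones, Chains

Let $X,Y,Z$ be real normed spaces with zero $\theta$, where $Y,Z\neq\{\theta\}$. Throughout, $K\subset Y$ and $D\subset Z$ are pointed convex cones with nonempty interiors $K^0,D^0$ and nonnegative dual cones $K^+,D^+$. For $E\subset X$, $F:X\to2^Y$, and $G:X\to2^Z$, consider the problem

$$\text{maximize } F(x),\quad\text{s.t. } x\in E,\quad G(x)\cap D\neq\emptyset. \tag{1}$$

A feasible $x_0$ is a weak maximal point at $y_0\in F(x_0)$ if no feasible $x$ has a value $y\in F(x)$ with $y-y_0\in K^0$. It is a maximal point if the same holds with $K\setminus\{\theta\}$ in place of $K^0$. We always take $x_0$ to be a weak maximal point at $y_0$, and write

$$\Gamma=\{(x,y,z):x\in E,\ y\in F(x),\ z\in G(x)\},\qquad W=G(x_0)\cap D,\qquad p_z=(x_0,y_0,z).$$

A vector $h$ lies in the tangent cone $T(\Gamma,p)$ if, for all sequences $p_n\to p$ in $\Gamma$ and $t_n\to0^+$, there are $h_n\to h$ with $p_n+t_nh_n\in\Gamma$. The cone $T(\Gamma,p_z)$ is the graph of the derivative used in Ref. 1.

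Put $V=Y\times Z$ and $P=K\times D$. Products carry the sum norm, and $v_Y,v_Z$ are the components of $v\in V$. Fix $e\in P^0$ such that the closed unit ball about $e$ lies in $P$. Let

$$\Delta=\{\lambda=(l,u)\in K^+\times D^+:\lambda(e)=1\},\qquad \Delta(z)=\{(l,u)\in\Delta:u(z)=0\}.$$

Every nonzero pair in $K^+\times D^+$ has a positive multiple in $\Delta$. The convex set $\Delta$ lies in the dual unit ball. It is compact in the weak\* topology, which is the only topology used on it. For $z\in W$, define

$$\Lambda(z)=\{\lambda\in\Delta(z):\lambda(v)\le0\ \text{ for all }(x,v)\in T(\Gamma,p_z)\}.$$

We call $\Lambda$ the *multiplier map* and say that $\lambda$ *serves* $z$ if $\lambda\in\Lambda(z)$. Theorem 5.1 of Ref. 1 states that $\Lambda(z)\neq\emptyset$ for all $z\in W$.

Let $C\subset D$ be a convex cone such that

$$G(x)-C=G(x),\quad\text{for all }x. \tag{2}$$

The choice $C=\{\theta\}$ is always possible. The choice $C=D$ is possible after replacing $(F,G)$ by $(F-K,G-D)$. This preserves the feasible set and the weak maximality of $x_0$, and it replaces the derivative by the directed derivative.

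Write $z\le z'$ if $z'-z\in C$. A *chain* is a nonempty totally ordered set. A map $M:W\to2^\Delta$ is *admissible* if:

(A1) $M(z)$ is a nonempty convex subset of $\Delta(z)$ for each $z\in W$;

(A2) the graph of $M$ is closed in $W\times\Delta$;

(A3) $\bigcap_{z\in S}M(z)\neq\emptyset$ for every chain $S\subset W$.

Three known results are needed. The first is Proposition 2.1.1 and Theorem 2.4.5 of Ref. 7, whose proofs do not use completeness.

**Result 2.1.** Let $d$ be the distance to $\Gamma$, and let

$$d^\circ(p;h)=\limsup_{p'\to p,\ t\to0^+}\,[d(p'+th)-d(p')]/t.$$

Then $d^\circ(p;h)$ is sublinear in $h$, upper semicontinuous in $p$, and at most $\|h\|$. It vanishes if $p\in\Gamma$ and $h\in T(\Gamma,p)$.

The second is Lovász's colorful Helly theorem (Ref. 8).

**Result 2.2.** Consider $r+1$ nonempty families of compact convex sets in $R^r$. If every choice of one set from each family has nonempty intersection, then one of the families has nonempty intersection.

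The third is Harris's inequality (Refs. 9 and 10). A *lower set* contains all points below any of its points, and an *upper set* is the complement of a lower set.

**Result 2.3.** Let $\mu$ be the uniform probability measure on a finite product of finite chains. If $A,B$ are both lower sets or both upper sets, then $\mu(A\cap B)\ge\mu(A)\mu(B)$.

## 3. Multipliers Common to a Chain

**Theorem 3.1.** Under (2), there is an admissible $M$ with $M(z)\subset\Lambda(z)$ for all $z\in W$. In particular, every chain in $W$ is served by a single pair.

**Proof.** We may assume $y_0=\theta$. Define

$$M(z)=\{\lambda\in\Delta(z):\lambda(v)\le d^\circ(p_z;(x,v))\ \text{ for all }(x,v)\in X\times V\}.$$

By Result 2.1 and the boundedness of $\Delta$, the map $M$ has convex values and closed graph, and $M(z)\subset\Lambda(z)$. By compactness, it remains to prove (A3) for a finite chain $z_1\le\dots\le z_n$. The case $n=1$ gives nonemptiness.

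The function $\varphi(v)=\min_{\lambda\in\Delta}\lambda(v)$ is superlinear and 1-Lipschitz. By separation, $\varphi(v)\le0$ whenever $v\notin P^0$. Weak maximality therefore gives $\varphi(v)\le0$ for $(x,v)\in\Gamma$, and hence

$$\varphi(v)\le d(x,v),\quad\text{for all }(x,v)\in X\times V. \tag{3}$$

Put $d_i(h)=d(p_{z_i}+h)$. Each $d_i$ vanishes at $\theta$, and (2) gives $d_1\le\dots\le d_n$. Given $h_i=(x_i,v_i)$, let $g_i=h_i+\dots+h_n$ and $g_{n+1}=\theta$. For $t>0$, (3) and telescoping give

$$\varphi\Big((\theta,z_1)+t\sum_i v_i\Big)\le d_1(tg_1)\le\sum_{i=1}^n[d_i(tg_i)-d_i(tg_{i+1})].$$

Divide by $t$ and let $t\to0^+$. Since $z_1\in D$, and $1/t$ eventually exceeds any given real $\sigma$, we obtain

$$\varphi\Big(\sigma(\theta,z_1)+\sum_i v_i\Big)\le\sum_{i=1}^n d^\circ(p_{z_i};(x_i,v_i)). \tag{4}$$

Let $q(v)$ be the infimum of the right side of (4) over all $x_i,v_i,\sigma$ with $v=\sigma(\theta,z_1)+\sum v_i$. Then $q$ is sublinear and $\varphi\le q\le\|\cdot\|$. The Hahn–Banach sandwich theorem yields a continuous linear $\lambda=(l,u)$ with $\varphi\le\lambda\le q$. Since $\varphi\ge0$ on $P$ and $\varphi(\pm e)=\pm1$, we have $\lambda\in\Delta$. From $\lambda\le q$,

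$$u(z_1)=0,\qquad \lambda(v)\le d^\circ(p_{z_i};(x,v))\quad\text{for all }i,x,v. \tag{5}$$

To obtain complementarity at the other points, apply (5) to

$$z_i^\varepsilon=(1-\varepsilon)z_i+\varepsilon z_n,\qquad0<\varepsilon<1.$$

These points form a chain in $D$ below $z_n$, so they lie in $W$ by (2). The resulting pair $\lambda^\varepsilon$ has $u^\varepsilon(z_1^\varepsilon)=0$. This forces $u^\varepsilon(z_n)=0$, and hence $u^\varepsilon(z_i^\varepsilon)=0$ for all $i$. Thus $\lambda^\varepsilon\in\bigcap_iM(z_i^\varepsilon)$. By (A2), any cluster point as $\varepsilon\to0$ lies in $\bigcap_iM(z_i)$. $\square$

Convexity of the single set $G(x_0)$ can sometimes replace the concavity mentioned in Ref. 1. Call a closed cone $D$ *strictly convex* if every convex subset of its boundary lies on a ray. The second-order cone is an example.

**Theorem 3.2.** Let $D$ be closed. Consider the problems (1) in which $G=G-D$ and $G(x_0)$ is convex and disjoint from $D^0$. A single pair serves all of $W$ in every such problem if and only if $D$ is strictly convex.

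**Proof.** The set $W$ is a convex subset of the boundary of $D$. If $D$ is strictly convex, then $W$ is a chain, and Theorem 3.1 applies.

Otherwise, the boundary contains a two-dimensional convex cone. Its plane is not covered by $D\cup-D$, since $D$ is closed and pointed. Hence the boundary contains a segment $w(t)=(1-t)w_0+tw_1$, $0\le t\le1$, with incomparable endpoints. Let $E=X=R$ and

$$F(x)=\{xe_Y\},\qquad G(x)=\{w(t)-(1+t)xe_Z:0\le t\le1\}-D.$$

No $x>0$ is feasible, so $0$ is a maximal point at $\theta$. Also, $G(0)$ is convex and misses $D^0$.

Let $i\in\{0,1\}$, and let points of $\Gamma$ with parameters $t_n$ tend to $p_{w_i}$. Every cluster point $t$ of $t_n$ satisfies $w(t)-w_i\in D$, so $t_n\to i$. Varying $x$ with $t_n$ fixed shows that

$$\pm(1,e_Y,-(1+i)e_Z)\in T(\Gamma,p_{w_i}).$$

A pair serving both endpoints would satisfy $l(e_Y)=u(e_Z)=2u(e_Z)$, contrary to $\lambda(e)=1$. $\square$

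## 4. Characterization of Multiplier Maps

We now prescribe a nonempty set $W_0\subset D$ and construct the problem. Admissibility on $W_0$ is defined by (A1)–(A3) as before. Three cases are considered:

(a) $C=\{\theta\}$;

(b) $Z$ is a normed vector lattice with positive cone $C=D$, and $(W_0-D)\cap D=W_0$;

(c) $C$ is closed and $W_0$ is finite.

The condition on $W_0$ in (b) holds for $W$ in every problem with $G=G-D$.

**Theorem 4.1.** In each of these cases, let $M$ be admissible on $W_0$. Then there is a problem satisfying (2), with $X=V$, $F$ linear, and a maximal point $x_0$, such that $G(x_0)=W_0-C$ and $\Lambda(z)\subset M(z)$ for all $z\in W_0$.

**Proof.** Put $\Omega=W_0-C$. For $B\subset\Delta$, let

$$B^-=\{v\in V:\lambda(v)<0\text{ for all }\lambda\in B\}.$$

We first find $N:\Omega\to2^\Delta$ with two properties:

(i) if $z\in W_0$ and $v\in M(z)^-$, then $v\in N(\zeta)^-$ for all $\zeta\in\Omega$ near $z$;

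(ii) if $\zeta_1\le\dots\le\zeta_n$ in $\Omega$, then some $(l,u)\in\bigcap_iN(\zeta_i)$ has $u(\zeta_1)\le0$.

In case (a), take $N=M$. In case (b), take $N(\zeta)=M(\zeta^+)$. Here $\zeta\mapsto\zeta^+$ is a continuous increasing retraction of $\Omega$ onto $W_0$, and $\zeta\le\zeta^+$. In both cases, (i) follows from (A2) and the compactness of $\Delta$, and (ii) follows from (A1) and (A3).

In case (c), choose $\delta>0$ so that the $\delta$-balls about the points of $W_0$ are disjoint, and so that $\operatorname{dist}(z'-z,C)<2\delta$ implies $z\le z'$ for $z,z'\in W_0$. Put $N(\zeta)=M(z)$ if $\|\zeta-z\|<\delta$ with $z\in W_0$, and $N(\zeta)=\Delta$ otherwise. Property (i) is clear. For (ii), append to the chain a point $w\in W_0$ above $\zeta_n$. The points of $W_0$ at distance less than $\delta$ from this chain form a chain containing $w$. The pair given by (A3) has $u(\zeta_1)\le u(w)=0$.

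For $\zeta\in\Omega$, let $U(\zeta)$ consist of $\theta$ and all sums

$$v_1+\dots+v_n,\qquad v_i\in N(\zeta_i)^-,\quad \zeta\le\zeta_1\le\dots\le\zeta_n\ \text{ in }\Omega.$$

The set $U(\zeta)$ grows as $\zeta$ decreases, and

$$U(\zeta)+N(\zeta)^-\subset U(\zeta). \tag{6}$$

For a sum $v$ as above, the pair in (ii) has $\lambda(v)<0$ and $u(\zeta)\le0$. Consequently,

$$v\in U(\zeta)\ \text{ and }\ v+(\theta,\zeta)\in P\quad\text{imply}\quad v=\theta. \tag{7}$$

Now let $E=X=V$ and

$$F(v)=\{v_Y\},\qquad G(v)=\{\zeta+v_Z:\zeta\in\Omega,\ v\in U(\zeta)\}.$$

Then (2) holds and $G(\theta)=\Omega$. By (7), $\theta$ is a maximal point at $\theta$.

Let $z\in W_0$ and $v\in M(z)^-$. Suppose that $(v_n,v_n+(\theta,\zeta_n))\to p_z$, where $v_n\in U(\zeta_n)$. Then $\zeta_n\to z$. By (i) and (6), $v_n+tv\in U(\zeta_n)$ for large $n$ and all $t>0$. Hence $(v,v)\in T(\Gamma,p_z)$, and every $\lambda\in\Lambda(z)$ is nonpositive on $M(z)^-$.

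If $\lambda\in\Delta\setminus M(z)$, weak\* separation gives $v_0\in V$ and a real $\alpha$ with

$$\max_{\lambda'\in M(z)}\lambda'(v_0)<\alpha<\lambda(v_0).$$

Then $\lambda$ is positive at $v_0-\alpha e\in M(z)^-$, so $\lambda\notin\Lambda(z)$. $\square$

With a larger space $X$, the multiplier map can be prescribed exactly.

**Theorem 4.2.** In case (a) or (b), the following are equivalent for $\Lambda_0:W_0\to2^\Delta$.

(I) There is a problem on some normed space $X$, satisfying (2), with $W=W_0$ and $\Lambda=\Lambda_0$.

(II) Each $\Lambda_0(z)$ is a closed convex subset of $\Delta(z)$, and some admissible $M$ satisfies $M(z)\subset\Lambda_0(z)$ for all $z\in W_0$.

**Proof.** Theorem 3.1 shows that (I) implies (II). Assume (II), and keep $\Omega$ and $U$ from the preceding proof. Let

$$I=\{(z,v):z\in W_0,\ v\in\Lambda_0(z)^-,\ \|v\|=1\}.$$

Let $X_1$ and $X_2$ be the spaces of finitely supported real functions on $I$ and on $W_0\times\{1,2,\dots\}$, with $\ell^1$ norms and unit vectors $\delta_{z,v}$ and $\delta_{w,j}$. Put

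$$Aa=\sum_{(z,v)\in I} a(z,v)v,\qquad s_{w,j}=\delta_{w,j}/j,$$

$$\beta(z,w,\zeta)=\max\{0,\ \min(1,\|z-w\|)-\|w-\zeta\|\}.$$

Note that $\|A\|\le1$ and $\beta(z,w,\zeta)\le\|z-\zeta\|$.

Take $X=X_1\times R\times X_2$. Let $E$ consist of the points $(a,\rho,s)$ with $a\ge0$ and with $s$ equal to $\theta$ or to some $s_{w,j}$. Put $F(a,\rho,s)=\{(Aa)_Y\}$. Off $E$, let $G$ be empty. On $E$, let $G(a,\rho,s)$ consist of the points $\zeta+(Aa)_Z$ with $\zeta\in\Omega$ and $Aa\in U(\zeta)$, where for $s=s_{w,j}$ we also require

$$\zeta\le w,\qquad(-1)^j\rho\ge\sum_{(z,v)\in I} a(z,v)\beta(z,w,\zeta). \tag{8}$$

Condition (2) is trivial in case (a). It holds in case (b) because lowering $\zeta\le w$ does not decrease the lattice norm $\|w-\zeta\|$. We have $G(\theta)\cap D=W_0$, and (7) shows that $\theta$ is a maximal point at $\theta$.

We first show that $\Lambda(z)\subset\Lambda_0(z)$. Let $(z,v)\in I$, so that $v\in M(z)^-$. Consider points of $\Gamma$ tending to $p_z$. Their parameters $\zeta_n$ tend to $z$. By (i) and (6), for large $n$ one stays in $\Gamma$ on adding any positive multiple of $((\delta_{z,v},\rho_n,\theta),v)$. Here $\rho_n=0$ if the $n$th point has $s=\theta$, and $\rho_n=(-1)^j\beta(z,w,\zeta_n)$ if it has $s=s_{w,j}$. Since $\rho_n\to0$,

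$$((\delta_{z,v},0,\theta),v)\in T(\Gamma,p_z).$$

The separation argument of Theorem 4.1, applied to $\Lambda_0(z)$, gives the inclusion.

For the reverse inclusion, let $w\in W_0$ and $h=((a,\rho,s),\hat v)\in T(\Gamma,p_w)$. The points $q_j=((\theta,0,s_{w,j}),(\theta,w))$ lie in $\Gamma$ and tend to $p_w$. Hence there are

$$h_j=((a_j,\rho_j,s_j),\hat v_j)\to h,\qquad q_j+j^{-2}h_j\in\Gamma.$$

Every other permitted value of $s$ is at distance at least $1/j$ from $s_{w,j}$, so $s_j=\theta$ for large $j$. For such $j$, we have $a_j\ge0$ and $\hat v_j=Aa_j-(\theta,c_j)$ with $c_j\in C$. The corresponding parameter is $\zeta_j=w-j^{-2}c_j$. Since $c_j$ converges, $\zeta_j\to w$, and so $\beta(z,w,\zeta_j)\to\min(1,\|z-w\|)$ uniformly in $z$. Multiply the inequality in (8) by $j^2$ and pass to the limit along even and odd $j$. This gives

$$\pm\rho\ge\sum_{(z,v)\in I} a(z,v)\min(1,\|z-w\|).$$

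Since $a\ge0$, it is supported on indices with $z=w$. Therefore $\lambda(\hat v)\le\lambda(Aa)\le0$ for all $\lambda\in\Lambda_0(w)$, and $\Lambda_0(w)\subset\Lambda(w)$. $\square$

In particular, if the pair is unique at every $z\in W$, it depends continuously on $z$. Conversely, every continuous selection of $\Delta(z)$ occurs in case (a). Thus the results on common pairs do need a nontrivial cone $C$.

**Corollary 4.1.** Let $C=D$ be closed. Let $W_0\subset D$ be finite and nonempty, and let $B=\bigcap_{z\in W_0}\Delta(z)$ have more than one point. Consider all problems satisfying (2) with $W_0\subset W$. The least number of pairs that always suffices to serve $W_0$ equals the largest number $n$ of pairwise incomparable points of $W_0$.

**Proof.** By Dilworth's theorem (Ref. 11), $W_0$ is a union of $n$ chains, so $n$ pairs suffice. Conversely, take pairwise incomparable $w_1,\dots,w_n\in W_0$ and distinct points $\lambda_1,\dots,\lambda_n$ of the convex set $B$. Put $M(w_i)=\{\lambda_i\}$, and $M(z)=B$ elsewhere. A chain contains at most one $w_i$, so $M$ is admissible. Apply Theorem 4.1(c). $\square$

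## 5. Multipliers Common to a Neighborhood

Let $\Phi\subset C$ be a nonzero convex cone with nonempty interior $\operatorname{ri}\Phi$ in its linear span $L$. Suppose that

$$\Delta_\Phi=\{(l,u)\in\Delta:u=0\text{ on }\Phi\}$$

has finite dimension $r$. In the *standard case*, $K=R^m_+$, $C=D=R^{k+s}_+$, and $\Phi=R^k_+\times\{\theta\}$. There are then $k$ slack and $s$ binding constraints, and $r=m+s-1$.

Call $z\in W\cap\operatorname{ri}\Phi$ *singular* if no neighborhood of $z$ in $W\cap\operatorname{ri}\Phi$ is served by a single pair. Fix $e_0\in\operatorname{ri}\Phi$ and a closed hyperplane $L_0$ of $L$ with $L=L_0\oplus Re_0$. A *Lipschitz hypersurface* is a set $\{\xi+\psi(\xi)e_0:\xi\in L_0\}$ with $\psi$ Lipschitz.

**Theorem 5.1.** Under (2), the singular points are covered by $r$ Lipschitz hypersurfaces.

**Proof.** If $z\in\operatorname{ri}\Phi$, $u\in D^+$, and $u(z)=0$, then $u$ vanishes on $\Phi$. Hence $\Lambda(z)$ is a compact convex subset of $\Delta_\Phi$ for each $z\in W\cap\operatorname{ri}\Phi$.

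Write $z\ll z'$ if $z'-z\in\operatorname{ri}\Phi$. Suppose that $z_0\ll\dots\ll z_r$ are singular. Choose neighborhoods $O_i$ of $z_i$ in $W\cap\operatorname{ri}\Phi$ with $O_{i+1}-O_i\subset\Phi$. Every choice of one point from each $O_i$ is a chain. By Theorem 3.1 and Result 2.2, some $O_i$ is served by one pair, a contradiction.

As in Ref. 12, sort the singular points by the number of terms in the longest $\ll$-increasing sequence of singular points ending at them. This gives at most $r$ classes, and no two points of one class are related by $\ll$. Choose $\delta>0$ so that the closed $\delta$-ball of $L$ about $e_0$ lies in $\operatorname{ri}\Phi$. Two points $\xi+te_0$ and $\xi'+t'e_0$ of one class then satisfy $|t-t'|\le\|\xi-\xi'\|/\delta$. Each class is thus the graph of a real Lipschitz function, which extends to all of $L_0$. $\square$

If $L$ is finite-dimensional, it follows that countably many pairs serve almost all of $W\cap\Phi$.

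For the examples below, let $[a;b]$ be the closed interval with endpoints $a,b$ in either order. If $a\le a'$ and $b\ge b'$, neither of $[a;b]$ and $[a';b']$ lies strictly to the left of the other, so they meet. Pairwise intersecting compact intervals have a common point. Hence, for increasing $a(\cdot)$ and decreasing $b(\cdot)$,

$$\bigcap_{z\in S}[a(z);b(z)]\neq\emptyset,\quad\text{for every chain }S. \tag{9}$$

Coordinates of $z$ are denoted by superscripts.

**Theorem 5.2.** (a) In the standard case with $k\ge2$, and with $e_0$ the sum of the first $k$ unit vectors, there is a problem satisfying (2) for which $r$ hypersurfaces are needed.

(b) For $Y=\ell^\infty$ with its nonnegative cone and $C=D=R^2_+$, there is a problem satisfying (2), with $W=[0,1]^2$, in which no pair serves two incomparable points.

**Proof.** (a) Take $W_0=[0,1]^k\times\{\theta\}$, distinct $c_1,\dots,c_r\in(0,2)$, and an affine injection $J:[-1,2]^r\to\Delta_\Phi$. By (9), the map

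$$M(z)=J\Big(\prod_j[z^1;c_j-z^2]\Big) \tag{10}$$

is admissible. Theorem 4.1(b) gives a problem with $\Lambda(z)\subset M(z)$. On the hyperplane $z^1+z^2=c_j$, the $j$th factor is $\{z^1\}$, so points with different $z^1$ share no pair. The $r$ points $(c_j/2)e_0$ are therefore singular. A Lipschitz hypersurface contains at most one of them.

(b) Use (10) with a sequence $c_j$ dense in $(0,2)$. We may take $e_Y$ constant. Put $J(t)=(l_t,\theta)$, where

$$l_t(y)=\kappa\sum_{j\ge1}2^{-j}[(2-t_j)y_{2j-1}+(1+t_j)y_{2j}]$$

and the constant $\kappa$ makes $l_t(e_Y)=1$. This is a continuous affine injection of the countable product of intervals $[-1,2]$ into $\Delta$, so Theorem 4.1(b) applies again. If $z^1<w^1$ and $z^2>w^2$, choose $j$ with $z^1+w^2<c_j<w^1+z^2$. The $j$th intervals for $z$ and $w$ are then disjoint. $\square$

## 6. Multipliers Common to a Fixed Fraction of a Box

We finally ask how much of a $k$-dimensional box in $W$ one pair can serve. A random choice of $r+1$ points in the box is a chain with probability $[(r+1)!]^{1-k}$. Hence a direct application of the fractional Helly theorem (Ref. 13) gives a bound that tends to zero as $k$ grows. The next lemma removes this dependence on $k$. Its part (b) is in the spirit of Seymour's inequality for incomparable families (Ref. 14). Put

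$$\alpha_r=(3^{2^r}-1)/2,$$

so that $\alpha_0=1$ and $\alpha_r=2\alpha_{r-1}(\alpha_{r-1}+1)$.

**Lemma 6.1.** Let $Q$ be a finite product of finite chains with uniform probability measure $\mu$, and let $A\subset Q$ be a lower set. Let $H(t)\subset R^r$, $t\in A$, be compact convex sets such that $H(S)=\bigcap_{t\in S}H(t)$ is nonempty for every chain $S\subset A$.

(a) If $\mu(A)\ge\omega$, where $0<\omega\le1/3$, then some $\lambda\in R^r$ satisfies

$$\mu\{t\in A:\lambda\in H(t)\}\ge\omega^{\alpha_r}.$$

(b) If $r=1$ and $A=Q$, the same holds with $1/2$ on the right.

**Proof.** (a) We use induction on $r$, the case $r=0$ being trivial. Let $\pi$ be the first coordinate in $R^r$. For $t\in A$, define

$$a(t)=\max_S\ \min\pi H(S),\qquad b(t)=\min_S\ \max\pi H(S),$$

where $S$ ranges over the chains whose points are all $\le t$. Then $a$ is increasing and $b$ is decreasing.

Write $\alpha=\alpha_{r-1}$ and $\eta=\omega^{\alpha+1}$. All level sets below are taken in $A$. Choose the least $\tau$ with $\mu\{a\le\tau\}\ge\eta$; then $\mu\{a<\tau\}<\eta$. Let $\Pi$ be the hyperplane $\pi=\tau$.

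Suppose first that $\mu\{b\ge\tau\}\ge\eta$. Both $\{a\le\tau\}$ and $\{b\ge\tau\}$ are lower sets of $Q$. By Result 2.3, their intersection $A'$ has measure at least $\eta^2$. If a chain $S\subset A'$ has greatest point $t$, then

$$\min\pi H(S)\le a(t)\le\tau\le b(t)\le\max\pi H(S),$$

so $H(S)$ meets $\Pi$. Apply the induction hypothesis to the sets $H(t)\cap\Pi$, $t\in A'$. It gives the bound $\eta^{2\alpha}=\omega^{\alpha_r}$.

Suppose next that $\mu\{b\ge\tau\}<\eta$. Then $B=\{a<\tau\}\cup\{b\ge\tau\}$ has measure less than $2\eta$. Let $S\subset A\setminus B$ be a chain with least point $t$. Since $b(t)<\tau\le a(t)$, there are chains $S',S''$ below $t$ with $\pi\ge\tau$ on $H(S')$ and $\pi<\tau$ on $H(S'')$. Both $S\cup S'$ and $S\cup S''$ are chains in $A$. Thus $H(S)$ meets both $H(S')$ and $H(S'')$, and by convexity it meets $\Pi$.

Put $H'(t)=H(t)\cap\Pi$ for $t\in A\setminus B$. For $t\in B$, let $H'(t)$ be the convex hull of all these sections. The induction hypothesis applies to $H'$ on $A$. After discarding $B$, it gives the bound

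$$\omega^\alpha-2\eta\ge\omega^{\alpha+1}\ge\omega^{\alpha_r}.$$

(b) For $r=1$, both $a(t)$ and $b(t)$ lie in the interval $H(t)$. Indeed, $S=\{t\}$ is allowed in their definitions, and every allowed $H(S)$ meets $H(t)$. Let $\tau$ be a median of $a$. Then $\tau\in H(t)$ on the disjoint sets

$$\{a\ge\tau\}\cap\{b\le\tau\},\qquad\{a\le\tau\}\cap\{b>\tau\}.$$

By Result 2.3, their total measure is at least $\tfrac12\mu\{b\le\tau\}+\tfrac12\mu\{b>\tau\}=\tfrac12$. $\square$

**Theorem 6.1.** Assume (2). Let $w_1,\dots,w_k\in C$ have sum $\bar z\in W$, and let $\Delta(\bar z)$ have finite dimension $r$. Put $z(t)=\sum t_iw_i$ for $t\in[0,1]^k$.

(a) A single pair serves $z(t)$ for all $t$ in a closed set of Lebesgue measure at least $3^{-\alpha_r}$. If $r=1$, the measure can be taken to be at least $1/2$.

(b) For every $r\ge1$, there is an instance with a scalar objective in which each pair serves a set of $t$ of outer measure at most $2^{-r}$. In particular, $1/2$ is sharp for $r=1$.

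**Proof.** (a) Each $z(t)$ lies in $D$ and below $\bar z$, hence in $W$. With $M$ from Theorem 3.1, put

$$H(t)=M(z(t))\cap\Delta(\bar z),$$

and identify the affine hull of $\Delta(\bar z)$ with $R^r$. The graph of $H$ is compact. A chain of points $t$ gives a chain of points $z(t)$ to which $\bar z$ can be appended, so the corresponding sets $H(t)$ have a common point.

Let $\mu_n$ be the uniform probability measure on $\{0,1/n,\dots,1\}^k$, and let $\gamma$ be the asserted bound. Lemma 6.1, with $A=Q$ and $\omega=1/3$, gives $\lambda_n\in\Delta(\bar z)$ with

$$\mu_n\{t:\lambda_n\in H(t)\}\ge\gamma.$$

Along a subsequence, $\lambda_n\to\lambda$. For $\varepsilon>0$, the set $\{t:\operatorname{dist}(\lambda,H(t))\le\varepsilon\}$ is closed, and its $\mu_n$-measure is at least $\gamma$ for large $n$ in the subsequence. Since $\mu_n$ converges weakly to Lebesgue measure, its Lebesgue measure is at least $\gamma$. Letting $\varepsilon\to0$ proves (a).

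(b) Use the standard case with $m=1$, $s=r$, and $k=2r$. Let the $w_i$ be the first $k$ unit vectors, so that $\Delta(\bar z)=\Delta_\Phi$. With $W_0$ and $J$ as in Theorem 5.2(a), put

$$M(z)=J\Big(\prod_{j=1}^r[z^{2j-1};1-z^{2j}]\Big).$$

This map is admissible by (9), so Theorem 4.1(b) gives a problem with $\Lambda(z)\subset M(z)$. Only pairs $J(\tau)$ with $\tau\in[0,1]^r$ can serve a point. Such a pair belongs to $M(z)$ on a set of measure

$$\prod_{j=1}^r2\tau_j(1-\tau_j)\le2^{-r}.\qquad\square$$

Two questions remain open. The bounds in Theorem 6.1 are far apart for $r\ge2$, and we do not know the best constant. Also, for $C=D$, the exact characterization in Theorem 4.2 has been proved only for normed lattices.
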